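\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof that Scale Invariant Networks with Two Hidden Layers Solve Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bamberger, Heckel and Krahmer proved that bias-free ReLU networks with two hidden layers solve every well-conditioned positive homogeneous inverse problem, stably and to any relative precision. Their proof rests on Kirszbraun's extension theorem and on the universal approximation theorem, each of which must first be adapted to homogeneous functions. We give a short proof that uses neither. One neuron of the second layer can be supported on a narrow cone, and the average of its rotated copies is constant on the sphere. Finitely many copies therefore form an approximate partition of unity, and we take best-fitting signals as their output weights. This gives the full theorem with a smaller noise constant. The same partition of unity yields the universal approximation theorem for positive homogeneous functions.
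\end{abstract}

\section{Introduction}

In sparse recovery, low-rank matrix recovery and related problems, one observes $y=g(x)+e$ and wants to estimate a signal $x$ that lies in or near a known cone $U$. Multiplying the signal and the noise by $\lambda\ge0$ multiplies the observation by $\lambda$. It is natural to ask for a reconstruction map with the same symmetry, and ReLU networks without biases have it automatically.

Bamberger, Heckel and Krahmer \cite{BHK} determined how deep such a network has to be. Their main theorem for inverse problems \cite[Theorem~2.4]{BHK} says that two hidden layers suffice whenever $g$ is Lipschitz and has a Lipschitz inverse on $U$. One hidden layer fails already for $1$-sparse signals.

Their proof of this theorem has four steps. The inverse of $g|_U$ is extended to the whole space by Kirszbraun's theorem. The extension is made homogeneous, and its Lipschitz constant is estimated again. The result is approximated on the $\ell_1$ sphere by the classical universal approximation theorem \cite{Pinkus}. Finally, following Tang et al.\ \cite{Tang}, the biases are replaced by multiples of $\|y\|_1$, which an extra layer computes. In this note we write the network down directly.

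\subsection{Contributions of this work}

Our network is
\begin{equation}\label{eq:network}
f(y)=\sum_{j=1}^N\psi_j(y)\,u_j .
\end{equation}
Here $\psi_j$ is a single neuron of the second hidden layer, active only near one direction $v_j$, and $u_j\in U$ is a signal whose measurement fits $v_j$ almost as well as possible. Lemma~\ref{lem:partition} constructs the $\psi_j$ by a Riemann sum, and Section~\ref{sec:expressivity} bounds the error by the triangle inequality. These two short arguments are the whole proof of the main theorem, Theorem~\ref{thm:main}. They use no extension theorem and no density theorem. Beyond elementary analysis, they need only the uniform distribution on orthogonal matrices.

The noise constant improves from $3/\tau$ to $(2+\delta)/\tau$. Moreover, any norm may be used on the measurements, which removes a loss pointed out in \cite{BHK} (Remark~\ref{rem:norms}).

We also prove the other statements of \cite[Section~2]{BHK}. The approximation claim in Theorem~\ref{thm:uat} follows at once from Lemma~\ref{lem:partition}, and Theorem~\ref{thm:negative} is reduced to evaluating a network at six points. For the classification of activation functions and for Theorem~\ref{thm:lower}, we only condense the arguments of \cite{BHK}.

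Section~\ref{sec:results} states the results. Section~\ref{sec:uat} constructs the partition of unity and treats universal approximation, Section~\ref{sec:inverse} treats inverse problems, and Section~\ref{sec:discussion} comments on the construction.

\subsection{Related work}

\paragraph{Approximation with two hidden layers.}
The idea of building localized bumps with two hidden layers goes back at least to Lapedes and Farber \cite{LF}. Discretized convolutions \cite{KM} and approximate partitions of unity \cite{GR} are established tools for networks with biases; see also \cite{Sung} for a recent constructive approach. The usual way to move a bump is to translate it, which requires biases. We rotate it instead. The density of bias-free networks with two hidden layers among continuous positive homogeneous functions is due to Tang et al.\ \cite{Tang}, who deduce it from the classical theorem.

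Brunck et al.\ \cite{Brunck} recently showed that two hidden layers represent every continuous piecewise linear function exactly. Our neuron differs by a one-layer term from one of their building blocks, the support function of a pyramid over a cube. We do not use their theorem, which is much harder than anything needed here.

\paragraph{Stable decoders.}
Returning the signal in $U$ that best fits the data is a standard stable decoder; see \cite{CDD,Bourrier} for linear measurements and Keriven and Gribonval \cite[Theorem~1]{KG} for nonlinear ones. Inequality \eqref{eq:fit} below is their estimate. This decoder is in general discontinuous, so it cannot simply be approximated uniformly by networks. However, its error bound survives convex combinations, and that is all \eqref{eq:network} requires. Blending values at almost nearest points by a partition of unity is a classical device of extension theory, as in Dugundji \cite{Dugundji}.

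\subsection{Notation}

We write $\phi(t)=\max\{t,0\}$ for the ReLU function, so that
\begin{equation}\label{eq:identities}
t=\phi(t)-\phi(-t),\qquad |t|=\phi(t)+\phi(-t).
\end{equation}
A \emph{network} with $d$ hidden layers and activation function $\sigma$ is a map $T_{d+1}\circ\sigma\circ T_d\circ\dots\circ\sigma\circ T_1$, where $T_i(z)=W_iz+b_i$ and $\sigma$ acts entrywise. It is \emph{unbiased} if all $b_i$ vanish, and a \emph{ReLU network} if $\sigma=\phi$.

A \emph{cone} is a non-empty set $U$ with $\lambda U\subset U$ for all $\lambda\ge0$. It need not be convex or closed. A map $f$ on a cone is \emph{positive homogeneous} if $f(\lambda x)=\lambda f(x)$ for all $\lambda\ge0$. We denote the Euclidean unit sphere of $\R^m$ by $S^{m-1}$, and the vectors in $\R^n$ with at most $s$ non-zero entries by $\Sigma_s$. Finally, $\mu$ is the uniform (Haar) probability measure on the orthogonal group $O(m)$. It is invariant under $Q\mapsto RQ$ for every $R\in O(m)$.

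\section{Main Results}\label{sec:results}

Each statement below implies the statement with the same number in the arXiv version of \cite{BHK}.

\subsection{Sparse signals}

\begin{corollary}\label{cor:one}
If $A\in\R^{m\times n}$, $m\le n$, and $f:\R^m\to\R^n$ is a ReLU network with one hidden layer, then
\[
\sup_{x\in\Sigma_1\setminus\{0\}}\frac{\|f(Ax)-x\|_2}{\|x\|_2}\ge\sqrt{1-\frac mn}.
\]
\end{corollary}

\begin{corollary}\label{cor:two}
Let $\delta,\eta\in(0,1)$, and let $A\in\R^{m\times n}$ satisfy $(1-\eta)\|z\|_2\le\|Az\|_2\le(1+\eta)\|z\|_2$ for all $z\in\Sigma_{2s}$. Then some unbiased ReLU network $f$ with two hidden layers satisfies, for all $x\in\R^n$ and $e\in\R^m$,
\[
\|f(Ax+e)-x\|_2\le\delta\|x\|_2+\Big(1+2\,\frac{1+\eta}{1-\eta}\Big)\inf_{u\in\Sigma_s}\|x-u\|_1+\frac{2+\delta}{1-\eta}\|e\|_2 .
\]
\end{corollary}

\subsection{General constraint sets}

\begin{theorem}\label{thm:lower}
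Let $A\in\R^{m\times n}$, and let $f:\R^m\to\R^n$ be a ReLU network with one hidden layer. Let $X\in\R^{n\times\ell}$ have unit columns $x_1,\dots,x_\ell$ and singular values $s_1\ge\dots\ge s_\ell$, padded with zeros if $\ell>n$. For $U=\bigcup_k\operatorname{span}(x_k)$,
\[
\sup_{x\in U\setminus\{0\}}\frac{\|f(Ax)-x\|_2}{\|x\|_2}\ge\Big(\frac1\ell\sum_{k>m}s_k^2\Big)^{1/2}.
\]
\end{theorem}

The main theorem shows that a second hidden layer removes this obstruction.

\begin{theorem}[Main theorem]\label{thm:main}
Let $U\subset\R^n$ be a cone, and let $\|\cdot\|_{II}\ge\|\cdot\|_2$ be a norm on $\R^n$. Let $g:\R^n\to\R^m$ be positive homogeneous, and assume that for some $\tau,\rho\in(0,\infty)$,
\begin{align*}
\|g(u)-g(u')\|_2&\ge\tau\|u-u'\|_2&&(u,u'\in U),\\
\|g(x)-g(x')\|_2&\le\rho\|x-x'\|_{II}&&(x,x'\in\R^n).
\end{align*}
For every $\delta\in(0,1)$ there is an unbiased ReLU network $f:\R^m\to\R^n$ with two hidden layers such that, for all $x\in\R^n$ and $e\in\R^m$,
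\[
\|f(g(x)+e)-x\|_2\le\delta\|x\|_2+\Big(1+\frac{2\rho}{\tau}\Big)\inf_{u\in U}\|x-u\|_{II}+\frac{2+\delta}{\tau}\|e\|_2 .
\]
\end{theorem}

In \cite{BHK}, $\tau$ and $\rho$ are the best constants in the two hypotheses. This formally allows $\tau=\infty$ when $U=\{0\}$, and then $f=0$ works.

\subsection{Positive homogeneous functions}

\begin{theorem}\label{thm:uat}
For a continuous $\sigma:\R\to\R$ and an integer $d\ge2$, consider the networks with $d$ hidden layers and activation function $\sigma$. The following are equivalent.
\begin{enumerate}
\item[(a)] All unbiased networks are positive homogeneous. In addition, for every closed cone $U\subset\R^m$ ($m\ge1$), every continuous positive homogeneous $f:U\to\R$ and every $\delta>0$, some network $\tilde f$ satisfies $|\tilde f(y)-f(y)|\le\delta\|y\|_2$ on $U$.
\item[(b)] $\sigma(t)=\alpha\phi(t)+\beta\phi(-t)$ for some real $\alpha,\beta$ with $|\alpha|\ne|\beta|$.
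\end{enumerate}
If they hold, $\tilde f$ can be taken unbiased.
\end{theorem}

\begin{theorem}\label{thm:negative}
For $m\ge2$ and $n\ge1$ there is a continuous positive homogeneous $f:\R^m\to\R^n$ with $\|f(y)\|_2\le\|y\|_2$ such that every ReLU network $\tilde f$ with one hidden layer satisfies
\[
\sup_{y\ne0}\frac{\|\tilde f(y)-f(y)\|_2}{\|y\|_2}\ge1 .
\]
\end{theorem}

\section{Universal Approximation}\label{sec:uat}

All the positive results come from the following lemma.

\begin{lemma}\label{lem:partition}
For every $\epsilon\in(0,1)$ there are $v_1,\dots,v_N\in S^{m-1}$ and unbiased ReLU networks $\psi_1,\dots,\psi_N:\R^m\to[0,\infty)$ with two hidden layers such that, for all $y\in S^{m-1}$,
\begin{enumerate}
\item[(i)] $\psi_j(y)>0$ implies $\|y-v_j\|_2\le\epsilon$,
\item[(ii)] $\Psi(y):=\sum_j\psi_j(y)$ satisfies $|\Psi(y)-1|\le\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
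For $Q\in O(m)$ with columns $q_1,\dots,q_m$, put
\[
B(Q,y)=\phi\Big(\epsilon\langle q_1,y\rangle-\sum_{i=2}^m|\langle q_i,y\rangle|\Big).
\]
By \eqref{eq:identities}, $B(Q,\cdot)$ is an unbiased ReLU network with two hidden layers. Let $y\in S^{m-1}$ make the angle $\theta\in[0,\pi]$ with $q_1$. If $B(Q,y)>0$, then $\sin\theta\le\sum_{i\ge2}|\langle q_i,y\rangle|<\epsilon\cos\theta$, so
\begin{equation}\label{eq:support}
\|y-q_1\|_2\le\theta\le\tan\theta<\epsilon .
\end{equation}

Since $B(RQ,Ry)=B(Q,y)$ for $R\in O(m)$, the number
\[
c=\int_{O(m)}B(Q,y)\,d\mu(Q)
\]
is the same for all $y\in S^{m-1}$. It is positive: the set $\{Q:B(Q,y)>0\}$ is open and non-empty, so finitely many of its translates cover $O(m)$ and it has positive measure.

The function $B$ is uniformly continuous on the compact set $O(m)\times S^{m-1}$. We can therefore partition $O(m)$ into Borel sets $E_1,\dots,E_N$ with points $Q_j\in E_j$ such that $|B(Q,y)-B(Q_j,y)|\le c\epsilon$ for all $Q\in E_j$ and $y\in S^{m-1}$. Let $v_j$ be the first column of $Q_j$, and let
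\[
\psi_j(y)=\frac{\mu(E_j)}{c}\,B(Q_j,y).
\]
Then (i) follows from \eqref{eq:support}, and (ii) follows from
\[
|\Psi(y)-1|\le\frac1c\sum_j\int_{E_j}|B(Q_j,y)-B(Q,y)|\,d\mu(Q)\le\epsilon.\qedhere
\]
\end{proof}

Placing the $\psi_j$ side by side shows that every sum of the form \eqref{eq:network} is an unbiased ReLU network with two hidden layers, and hence positive homogeneous. A reader interested only in the main theorem can now go to Section~\ref{sec:expressivity}.

For the negative statements we use an observation from \cite{BHK}. Let $h$ be a network with a continuous positive homogeneous activation function, and let $h_0$ be the same network with its biases deleted. Then
\begin{equation}\label{eq:debias}
h_0(y)=\lim_{\lambda\to\infty}h(\lambda y)/\lambda ,
\end{equation}
because $h(\lambda\,\cdot)/\lambda$ is $h$ with every bias divided by $\lambda$. Thus a bound on the relative error along a ray passes from $h$ to $h_0$.

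\begin{proof}[Proof of Theorem~\ref{thm:uat}]
(b)$\Rightarrow$(a). As $\sigma$ is positive homogeneous, so is every unbiased network. For the approximation claim we may assume $U\ne\{0\}$, so that $K=U\cap S^{m-1}$ is compact and non-empty. Let $\omega$ be the modulus of continuity of $f$ on $K$. Apply Lemma~\ref{lem:partition}, let $w_j\in K$ be a point nearest to $v_j$, and set $\tilde f=\sum_jf(w_j)\psi_j$. If $y\in K$ and $\psi_j(y)>0$, then $\|w_j-y\|_2\le2\|v_j-y\|_2\le2\epsilon$. Hence, on $K$,
\begin{align*}
|\tilde f(y)-f(y)|&\le\sum_j\psi_j(y)\,|f(w_j)-f(y)|+|\Psi(y)-1|\,|f(y)|\\
&\le2\omega(2\epsilon)+\epsilon\max_K|f| .
\end{align*}
This is at most $\delta$ for small $\epsilon$, and homogeneity gives the bound on $U$. Use \eqref{eq:identities} to append $d-2$ layers that compute the identity. Then replace each ReLU neuron by two $\sigma$ neurons, using
\[
\phi(t)=\frac{\alpha\sigma(t)-\beta\sigma(-t)}{\alpha^2-\beta^2}.
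\]
Neither step introduces a bias.

(a)$\Rightarrow$(b). The constant $\sigma(0)$ is an unbiased network, so $\sigma(0)=0$. Suppose $\sigma(t)\ne0$, and put $h(x)=\sigma(tx)/\sigma(t)$. The $d$-fold iterate $h^d$ is an unbiased network that fixes $1$, so it is the identity on $[0,\infty)$. Thus $h$ is injective on $[0,\infty)$. Since it is continuous and fixes $0$ and $1$, it is a strictly increasing map of $[0,\infty)$ into itself. Now $h(x)>x$ would give $h^d(x)>x$, and $h(x)<x$ would give $h^d(x)<x$. So $\sigma(tx)=x\sigma(t)$ for all $x\ge0$. On each of the two half-lines, $\sigma$ is therefore linear (possibly zero), that is, $\sigma(t)=\alpha\phi(t)+\beta\phi(-t)$.

If $|\alpha|=|\beta|$, then $\sigma$ is even or odd, and so is every unbiased network. But (a) for $f=\phi$ and $\delta=1/3$, together with \eqref{eq:debias}, gives an unbiased network $\tilde f_0$ with $\tilde f_0(1)\ge2/3$ and $|\tilde f_0(-1)|\le1/3$. This is a contradiction.
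\end{proof}

\section{Inverse Problems}\label{sec:inverse}

\subsection{Proof of the main theorem}\label{sec:expressivity}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose $M$ with $\|\cdot\|_{II}\le M\|\cdot\|_2$, and apply Lemma~\ref{lem:partition} with $\epsilon=\frac\delta8\min\{1,\frac{\tau}{\rho M}\}$. For each $j$ pick $u_j\in U$ with
\[
\|g(u_j)-v_j\|_2\le\inf_{u\in U}\|g(u)-v_j\|_2+\epsilon,
\]
and let $f(y)=\sum_j\psi_j(y)u_j$. We claim that
\begin{equation}\label{eq:claim}
\tau\|f(y)-u\|_2\le2\|y-g(u)\|_2+8\epsilon\|y\|_2\qquad(y\in\R^m,\ u\in U).
\end{equation}
Both sides are positive homogeneous in $(y,u)$ and continuous in $y$, so we may assume $\|y\|_2=1$. Whenever $\psi_j(y)>0$, property (i) gives
\begin{equation}\label{eq:fit}
\begin{aligned}
\tau\|u_j-u\|_2&\le\|g(u_j)-v_j\|_2+\|v_j-g(u)\|_2\\
&\le2\|v_j-g(u)\|_2+\epsilon\le2\|y-g(u)\|_2+3\epsilon .
\end{aligned}
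\end{equation}
The point $p=f(y)/\Psi(y)$ is a convex combination of these $u_j$, so
\[
\tau\|p-u\|_2\le2\|y-g(u)\|_2+3\epsilon\qquad\text{for all }u\in U.
\]
Taking $u=0$ shows $\tau\|p\|_2\le5$. By (ii), $\tau\|f(y)-p\|_2=|\Psi(y)-1|\,\tau\|p\|_2\le5\epsilon$. Adding this to the last display proves \eqref{eq:claim}.

Now let $y=g(x)+e$ and $u\in U$. Then $\|y-g(u)\|_2\le\rho\|x-u\|_{II}+\|e\|_2$ and $\|y\|_2\le\rho M\|x\|_2+\|e\|_2$. By \eqref{eq:claim},
\begin{align*}
\|f(y)-x\|_2&\le\|f(y)-u\|_2+\|x-u\|_{II}\\
&\le\frac{8\epsilon\rho M}{\tau}\|x\|_2+\Big(1+\frac{2\rho}{\tau}\Big)\|x-u\|_{II}+\frac{2+8\epsilon}{\tau}\|e\|_2 .
\end{align*}
Insert the value of $\epsilon$ and take the infimum over $u$.
\end{proof}

\subsection{Restricted isometries}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
Differences of $s$-sparse vectors lie in $\Sigma_{2s}$, and the columns of $A$ have norm at most $1+\eta$. So Theorem~\ref{thm:main} applies with $U=\Sigma_s$, $g=A$, $\|\cdot\|_{II}=\|\cdot\|_1$, $\tau=1-\eta$ and $\rho=1+\eta$.
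\end{proof}

\begin{remark}\label{rem:norms}
Theorem~\ref{thm:main} holds with the same constants if the Euclidean norm on $\R^m$ is replaced by any norm $\|\cdot\|_I$, in both hypotheses and in the noise term. Indeed, choose $\kappa\ge1$ with $\kappa^{-1}\|\cdot\|_2\le\|\cdot\|_I\le\kappa\|\cdot\|_2$, and select the $u_j$ using $\|\cdot\|_I$. The quantities $3\epsilon$ and $5\epsilon$ in the proof become $3\kappa\epsilon$ and $5\kappa\epsilon$, which gives
\[
\tau\|f(y)-u\|_2\le2\|y-g(u)\|_I+8\kappa^2\epsilon\|y\|_I .
\]
It remains to divide $\epsilon$ by $\kappa^2$.

For example, let a linear map $\mathcal A:\R^{n\times n}\to\R^m$ satisfy $\tau\|Z\|_F\le\frac1m\|\mathcal A(Z)\|_1\le\rho\|Z\|_F$ for all $Z$ of rank at most $2r$. By the singular value decomposition, $\frac1m\|\mathcal A(Z)\|_1\le\rho\|Z\|_*$ for all $Z$, where $\|\cdot\|_*$ is the nuclear norm. We obtain a network with
\[
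\|f(\mathcal A(X)+e)-X\|_F\le\delta\|X\|_F+\Big(1+\frac{2\rho}\tau\Big)\inf_{\operatorname{rank}Z\le r}\|X-Z\|_*+\frac{2+\delta}{\tau}\,\frac{\|e\|_1}{m}.
\]
The bound in \cite[Corollary~4.4]{BHK} has an extra factor $\sqrt m$ in the middle term and $\|e\|_2/\sqrt m$ in the last. The remark following it attributes both losses to the use of Kirszbraun's theorem.
\end{remark}

\subsection{Lower bounds}

As observed in \cite{BHK}, if $h$ is a ReLU network with one hidden layer, then the odd part of $h_0$ is linear. Indeed, by \eqref{eq:identities},
\begin{equation}\label{eq:odd}
\tfrac12\big(h_0(y)-h_0(-y)\big)=Ly,\qquad L=\tfrac12W_2W_1 .
\end{equation}
In both proofs below, $\gamma$ denotes the supremum to be bounded.

\begin{proof}[Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:one}]
Take $h=f$. By \eqref{eq:debias}, $\|h_0(\pm Ax_k)\mp x_k\|_2\le\gamma$, so \eqref{eq:odd} gives $\|LAx_k-x_k\|_2\le\gamma$. Let $P$ be the orthogonal projection onto $\ker(AX)$, and let $z_1,\dots,z_\ell$ be an orthonormal basis of right singular vectors of $X$. Then
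\[
\ell\gamma^2\ge\|LAX-X\|_F^2\ge\|XP\|_F^2=\sum_ks_k^2\|Pz_k\|_2^2\ge\sum_{k>m}s_k^2 ,
\]
because the weights $\|Pz_k\|_2^2$ lie in $[0,1]$ and sum to $\operatorname{rank}P\ge\ell-m$. The corollary is the case where $X$ is the identity matrix.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Fix a unit vector $w\in\R^n$. Write $(y_1,y_2)=(r\cos\theta,r\sin\theta)$ with $r\ge0$, and put $f(y)=r\cos(3\theta)\,w$. Let $z_1,z_2,z_3$ be the unit vectors of the $(y_1,y_2)$-plane at the angles $0$, $2\pi/3$ and $4\pi/3$. Then $f(\pm z_k)=\pm w$, so \eqref{eq:debias} and \eqref{eq:odd} for $h=\tilde f$ give $\|Lz_k-w\|_2\le\gamma$. Since $z_1+z_2+z_3=0$, averaging over $k$ yields $1=\|w\|_2\le\gamma$.
\end{proof}

\section{Discussion}\label{sec:discussion}

The proof shows what the second hidden layer contributes: it lets a neuron respond to a narrow cone of directions only. The hidden layers of \eqref{eq:network} have widths $2mN$ and $N$ and depend only on $m$ and $\epsilon$. Once $\epsilon$ is fixed, the inverse problem enters only through the output weights $u_j$.

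The construction is not efficient. The caps of radius $\epsilon$ around the $v_j$ cover the sphere, so $N$ is exponential in $m$ for small $\epsilon$. Size bounds for deeper networks with biases on bounded sets can be found in \cite{KWI}. We do not determine the width that two unbiased hidden layers require.

\end{document}
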